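# The trust region subproblem with intersecting linear constraints: sharp bounds on the relaxation gap

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a quadratic over the unit ball of $\mathbb R^n$ cut by $m$ linear inequalities, together with its semidefinite relaxation strengthened by all SOC-RLT and RLT constraints. Burer and Yang proved that this relaxation is exact if no two inequalities are active at the same feasible point. We show that if at most $k\ge1$ linearly independent inequalities are active at each feasible point of the open ball, then the gap is at most $k-1$ times the range of the objective over the feasible set. The case $k=1$ contains the Burer–Yang theorem, and every instance satisfies the hypothesis for some $k\le n$. When $m$ is unrestricted, the constant $k-1$ is best possible for all $n\ge k$. We also bound the gap when intersections occur only near the sphere, and we extend the analysis to convex quadratic constraints under Slater's condition.

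**Keywords** Trust-region subproblem · Semidefinite programming · Relaxation gap · Copositivity

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26

## 1 Introduction

Let $f(x):=x^TQx+c^Tx$ with $Q$ symmetric of order $n$. The *extended trust region subproblem* is

$$v(T_m):=\min_x\{f(x):\ \|x\|\le1,\ a_i^Tx\le b_i\ (i=1,\dots,m)\}.\tag{$T_m$}$$

It is NP-hard in general, and a standard polynomial-time lower bound is

$$\begin{aligned}v(R_m):=\min_{x,X}\ \ &Q\bullet X+c^Tx\\ \text{s.t. }\ &\operatorname{trace}(X)\le1,\quad X\succeq xx^T\\ &\|b_ix-Xa_i\|\le b_i-a_i^Tx&&1\le i\le m\\ &b_ib_j-b_ja_i^Tx-b_ia_j^Tx+a_i^TXa_j\ge0&&1\le i<j\le m.\end{aligned}\tag{$R_m$}$$

The last two families are known as the SOC-RLT and RLT constraints.

The equality $v(R_0)=v(T_0)$ is classical. Sturm and Zhang [18] proved exactness for $m=1$, and Burer and Anstreicher [3], building on Ye and Zhang [22], proved it for two parallel constraints. Burer and Yang [5] then allowed any number of constraints, provided that no two are active at a common feasible point of the open ball. An example in [3] shows that one intersecting pair can already create a gap.

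Later work has taken several directions. Exactness has been extended to non-intersecting quadratic constraints [13,21], and to intersecting linear constraints under conditions on the objective [9,12]. Stronger relaxations for two ellipsoids appear in [1,4]. Problem $(T_m)$ can also be solved by enumerating faces [2,10], at a cost that can grow like $m^k$ when $k$ constraints meet.

There are also approximation guarantees, often measured against the range of the objective as in [20]. Inscribed-ellipsoid methods for $p$ ellipsoidal constraints recover a fraction $1/p^2$ of the range [7]; see [24] for a sharp analysis and the value $3/10$ when $p=2$. The bounds for the basic semidefinite relaxation in [11,16,19] deteriorate with the number of constraints. They also require a common center or depend on the depth of a given interior point.

In this paper we determine how the theorem of [5] degrades when constraints intersect. Let $\mathcal F(\cdot)$ denote the feasible set of a problem, assume $\mathcal F(T_m)\neq\emptyset$, and put

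$$\bar v:=\max\{f(x):x\in\mathcal F(T_m)\},\qquad \Delta:=\bar v-v(T_m).$$

Suppose that the normals of the active linear constraints have rank at most $k$, where $k\ge1$, at every feasible point with $\|x\|<1$. Our main result, Theorem 1, is

$$0\le v(T_m)-v(R_m)\le(k-1)\,\Delta.\tag{1}$$

For $k=1$ this gives the Burer–Yang theorem. In general the bound involves neither $m$, $n$, nor any measure of conditioning. For every $n\ge k$, instances with sufficiently many constraints show that $k-1$ cannot be lowered. The product constraints are essential: without them, minimizing $-x^2$ subject to $-\epsilon\le x\le\epsilon$ has range $\epsilon^2$ and gap $1-\epsilon^2$.

The proof also yields a rounding procedure and a second generalization of [5]. If no two independent constraints meet at a feasible point of norm less than $r\le1$, then the gap is at most $(1-r^2)\max\{0,-\lambda_{\min}(Q)\}$. This is sharp when $m$ and $n$ are unrestricted.

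The last section treats compact, strictly feasible systems of convex quadratic constraints. For two ellipsoids, it shows that the gap of the SOC-RLT relaxation of [3] is at most the range, and that no smaller multiple works in all dimensions.

## 2 Burer and Yang's theorem revisited

The proof in [5] is an induction on $m$ over the extreme points of $\mathcal F(R_m)$. It depends on the fact that each non-redundant hyperplane meets the ball entirely in feasible points. This fails once two constraints cross, so we look at the theorem from the dual side instead.

For a quadratic function $h$, let $M(h)$ be the symmetric matrix with $h(y)=\binom1y^TM(h)\binom1y$. The *index* $\operatorname{ind}(h)$ is the number of negative eigenvalues of $M(h)$. The linearization of $h$ is $M(h)\bullet Y$, where

$$Y=Y(x,X):=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}.$$

The constraints of $(R_m)$ express the nonnegativity of the linearizations of four kinds of functions:

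- the function $1-\|y\|^2$;
- squares of affine functions;
- the products $(b_i-a_i^Ty)(1-u^Ty)$ with $\|u\|\le1$;
- the products $(b_i-a_i^Ty)(b_j-a_j^Ty)$.

Apart from the first, each has index at most one. This suggests using the index to measure how far a valid quadratic inequality is from being implied by $(R_m)$.

We do so in two steps. Proposition 1 shows that a quadratic that is nonnegative on $\mathcal F(T_m)$ can be reduced to index at most $k$, while staying nonnegative, by subtracting a multiple of $1-\|y\|^2$. This is the only place where the intersection pattern matters. Subtracting multiples of valid inequalities is an old device in the theory of copositive forms; see [6].

Proposition 2 shows that, in the linearization of a nonnegative quadratic, the contribution of one negative eigenvalue is always cancelled. This accounts for the $k-1$ in (1). Its source is the theorem of Haynsworth and Hoffman [8] that a matrix copositive on a self-dual cone has its spectral radius as an eigenvalue. We apply their idea to a cone built from a feasible point of $(R_m)$.

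## 3 Preliminaries

Write $\mathcal F:=\mathcal F(T_m)$, and define

$$\mathcal C:=\operatorname{conv}\{(y,yy^T):y\in\mathcal F\},\qquad K:=\left\{t\tbinom1y:t\ge0,\ y\in\mathcal F\right\}.$$

The set $\mathcal C$ is compact and lies in $\mathcal F(R_m)$. The cone $K$ is closed and convex, and $K^*$ denotes its dual.

For $y\in\mathcal F$, let $\rho(y)$ be the rank of $\{a_i:a_i^Ty=b_i\}$. Let $A(y)$ be the affine subspace on which these active constraints hold with equality; its codimension is $\rho(y)$. Our hypothesis has two parameters, an integer $k\ge1$ and a radius $r\in(0,1]$.

**Assumption 1** Every $y\in\mathcal F$ with $\|y\|<r$ satisfies $\rho(y)\le k$.

The assumption always holds with $k=n$. The non-intersecting conditions of [5] imply it with $k=r=1$. We set

$$g(y):=r^2-\|y\|^2,\qquad \sigma:=\max\{0,-\lambda_{\min}(Q)\}.$$

We use two classical facts. The first is exactness for $m=0$ (see [5, Lemma 1]), and the second is the S-lemma (see [17]).

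**Lemma 1** *(a) $\mathcal F(R_0)=\operatorname{conv}\{(y,yy^T):\|y\|\le1\}$.*

*(b) Let $A$ be an affine subspace containing a point where $g>0$. If a quadratic $q$ is nonnegative on $\{y\in A:g(y)\ge0\}$, then $q-\lambda g\ge0$ on $A$ for some $\lambda\ge0$.*

The next lemma links faces to the index.

**Lemma 2** *If a quadratic $h$ is nonnegative on an affine subspace $A$ of codimension at most $k$, then $\operatorname{ind}(h)\le k$.*

*Proof* The span of $\{\binom1y:y\in A\}$ has codimension at most $k$ in $\mathbb R^{n+1}$, and the scalar multiples of these vectors are dense in it. Hence $M(h)$ is positive semidefinite on this span. □

The following lemma, which extends [5, Lemma 2], contains all that we need from the SOC-RLT and RLT constraints.

**Lemma 3** *If $(x,X)\in\mathcal F(R_m)$, then $YK^*\subseteq K$. In particular, $x\in\mathcal F$.*

*Proof* Let $L:=\{\binom t z:\|z\|\le t\}$ and $s_i:=\binom{b_i}{-a_i}$. Then $K=\{z\in L:s_i^Tz\ge0\ \forall i\}$. Since $L$ is self-dual, $K^*$ is the closure of $L+\operatorname{cone}\{s_1,\dots,s_m\}$. It therefore suffices to show that $Y$ maps each $s_i$ and each $u\in L$ into $K$.

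The SOC-RLT constraints say that $Ys_i\in L$. The RLT constraints and $Y\succeq0$ give $s_j^TYs_i\ge0$ for all $j$. Thus $Ys_i\in K$.

For $u\in L$ we have $s_i^TYu=u^TYs_i\ge0$. By Lemma 1(a), $Y$ is a sum of matrices $zz^T$ with $z\in L$, so $Yu\in L$. Thus $Yu\in K$. The choice $u=\binom10$ gives $x\in\mathcal F$. □

Finally, we factor $Y=VV^T$, where

$$V:=\begin{pmatrix}1&0\\x&W\end{pmatrix},\qquad W:=(X-xx^T)^{1/2}.\tag{2}$$

The vectors $u$ and $Vu$ always have the same first entry. The next lemma holds for any closed convex cone $K$.

**Lemma 4** *Suppose $X\succeq xx^T$ and $YK^*\subseteq K$. Every unit vector $u\in\mathbb R^{n+1}$ can be written as $u=u^+-u^-$ with $Vu^+,Vu^-\in K$ and $\|u^++u^-\|=1$.*

*Proof* The cone $P:=\{z:Vz\in K\}$ is the dual of $V^TK^*$, so $P^*$ is the closure of $V^TK^*$. The hypothesis $VV^TK^*\subseteq K$ thus gives $P^*\subseteq P$.

Let $u^+$ be the Euclidean projection of $u$ onto $P$, and put $u^-:=u^+-u$. By Moreau's decomposition [15], $u^-$ lies in $P^*$ and is orthogonal to $u^+$. Hence both vectors lie in $P$, and $\|u^++u^-\|=\|u\|$. □

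## 4 The result

We now carry out the two steps described in Sect. 2. Both are stated in a form that can also be used for rounding.

**Proposition 1** *Suppose Assumption 1 holds, and let $q:=f-\gamma$ with $\gamma\in\mathbb R$. The number*

$$\alpha:=\min\{\lambda\ge0:\operatorname{ind}(q-\lambda g)\le k\}\tag{3}$$

*exists and is at most $\sigma$. If $h:=q-\alpha g$ is negative somewhere on $\mathcal F$, then so is $q$.*

*Proof* The quadratic part of $q-\sigma g$ is $Q+\sigma I\succeq0$, so $\operatorname{ind}(q-\sigma g)\le1\le k$. The set in (3) is closed, because negative eigenvalues stay negative under small perturbations. This proves the first claim.

Let $y\in\mathcal F$ satisfy $h(y)<0$. If $q(y)<0$, we are done. Otherwise

$$0\le q(y)<\alpha g(y).\tag{4}$$

Hence $g(y)>0$, and Assumption 1 gives $\rho(y)\le k$. Put $A:=A(y)$. We construct $y'\in\mathcal F$ with $h(y')<0$ such that either $q(y')<0$ or $\rho(y')>\rho(y)$.

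First suppose that $h$ is not convex on $A$. Choose a direction $d$ parallel to $A$ along which $h$ has negative curvature, with its sign chosen so that $\nabla h(y)^Td\le0$. Let $y'$ be the last point of $\mathcal F$ on the ray from $y$ in direction $d$. Then $h(y')\le h(y)<0$. If $\|y'\|=1$, then $g(y')\le0$, and so $q(y')\le h(y')<0$. Otherwise some constraint with $a_i^Td>0$ is active at $y'$. The constraints active at $y$ remain active and have normals orthogonal to $d$, so $\rho(y')>\rho(y)$.

Next suppose that $h$ is convex on $A$, and let $z$ minimize $q$ over $\{z\in A:g(z)\ge0\}$. If $q(z)\ge0$, Lemma 1(b) provides $\lambda\ge0$ with $q-\lambda g\ge0$ on $A$. Evaluating at $y$ and using (4) gives $\lambda<\alpha$, while Lemma 2 gives $\operatorname{ind}(q-\lambda g)\le k$. This contradicts (3).

Therefore $h(z)\le q(z)<0$, and by convexity $h<0$ on the segment from $y$ to $z$. This segment lies in the unit ball. Let $y'$ be its last point in $\mathcal F$. Either $y'=z$ and $q(y')<0$, or a new linear constraint blocks the segment and $\rho(y')>\rho(y)$ as before.

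Now repeat with $y'$ in place of $y$. Every step starts from a point with $\rho\le k$, so at most $k+1$ steps produce a feasible point with $q<0$. □

The second step does not use Assumption 1.

**Proposition 2** *Let $(x,X)\in\mathcal F(R_m)$, and let $h$ be a quadratic with $\operatorname{ind}(h)\le k$, where $k\ge1$. Then at least one of the following holds:*

*(i) $h(y)<0$ for some $y\in\mathcal F$;*

*(ii) $M(h)\bullet Y\ge-(k-1)\,h(w)$ for some $w\in\mathcal F$.*

*Proof* With $V$ as in (2), put $B:=V^TM(h)V$. Then $\operatorname{trace}(B)=M(h)\bullet Y$, and $B$ has at most $k$ negative eigenvalues. If $B\succeq0$, the point $x\in\mathcal F$ satisfies (i) when $h(x)<0$ and (ii) when $h(x)\ge0$.

Otherwise let $-\beta<0$ be the least eigenvalue of $B$, with unit eigenvector $u$. Split $u=u^+-u^-$ by Lemmas 3 and 4, and write $Vu^\pm=t_\pm\binom1{y^\pm}$ with $y^\pm\in\mathcal F$. Then $(u^\pm)^TBu^\pm=t_\pm^2h(y^\pm)$. If either of these two numbers is negative, (i) holds.

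So assume both are nonnegative. By the parallelogram identity, the unit vector $e:=u^++u^-$ satisfies

$$e^TBe=2(u^+)^TBu^++2(u^-)^TBu^--u^TBu\ge\beta.\tag{5}$$

Thus $B$ has an eigenvalue of at least $\beta$. It has at most $k$ negative eigenvalues, each at least $-\beta$, so

$$\operatorname{trace}(B)\ge\beta-k\beta=-(k-1)\beta.$$

Finally, $Ve=t\binom1w$ for some $w\in\mathcal F$. Here $t\ge0$ is the first entry of $e$, so $t\le1$. Inequality (5) reads $t^2h(w)\ge\beta$. Hence $h(w)\ge\beta$, and (ii) follows. □

To combine the propositions, suppose Assumption 1 holds and take $\gamma=v(T_m)$. Then $q\ge0$ on $\mathcal F$, so $h\ge0$ on $\mathcal F$ by Proposition 1, and alternative (i) is excluded. Since $q=h+\alpha g$, every $(x,X)\in\mathcal F(R_m)$ has a point $w\in\mathcal F$ with

$$Q\bullet X+c^Tx-v(T_m)\ \ge\ -(k-1)\,h(w)+\alpha\big(r^2-\operatorname{trace}(X)\big).\tag{6}$$

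Our main theorem is the case $r=1$.

**Theorem 1** *Under Assumption 1 with $r=1$, every quadratic objective satisfies*

$$v(T_m)-v(R_m)\le(k-1)\,\Delta.$$

*Moreover, $\mathcal C\subseteq\mathcal F(R_m)\subseteq\{kZ-(k-1)Z':Z,Z'\in\mathcal C\}$.*

*Proof* When $r=1$, the last term of (6) is nonnegative. Also $g(w)\ge0$, so $h(w)\le q(w)\le\Delta$. This proves the inequality.

The rightmost set in the theorem is compact and convex. The minimum of $Q\bullet X+c^Tx$ over it is $k\,v(T_m)-(k-1)\bar v$, which we have just shown to be at most $v(R_m)$. As $(Q,c)$ is arbitrary, no point of $\mathcal F(R_m)$ can be strictly separated from this set. □

For $k=1$ we get $\mathcal F(R_m)=\mathcal C$, which is the extreme-point theorem of [5]. The case $k=1$ of (6) shows that part of this equality survives when constraints do intersect inside the ball.

**Theorem 2** *Under Assumption 1 with $k=1$, every $(x,X)\in\mathcal F(R_m)$ with $\operatorname{trace}(X)\le r^2$ belongs to $\mathcal C$. Moreover,*

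$$v(T_m)-v(R_m)\le(1-r^2)\,\sigma.$$

*Proof* By (6) and $0\le\alpha\le\sigma$,

$$Q\bullet X+c^Tx\ge v(T_m)-\sigma\max\{0,\operatorname{trace}(X)-r^2\}$$

for every $(x,X)\in\mathcal F(R_m)$ and every objective. Separation gives the first claim, and $\operatorname{trace}(X)\le1$ gives the second. □

The propositions also produce feasible points. In the next statement we count eigenvalue problems, second-order cone programs and classical trust region subproblems as exactly solvable; we do not analyze bit complexity.

**Corollary 1** *Suppose Assumption 1 holds with $r=1$ and a known $k\le n$. Given an optimal solution of $(R_m)$ and $\epsilon\in(0,1)$, one can find $\hat x\in\mathcal F$ with*

$$f(\hat x)-v(T_m)\le\left(1-\tfrac1k+\epsilon\right)\Delta$$

*by solving $O(n\lceil\log_2(k/\epsilon)\rceil)$ such subproblems.*

*Proof* Put $\theta:=\frac1kv(R_m)+(1-\frac1k)\bar v$. For a trial value $\gamma$, compute $\alpha$ in (3). It is either $0$ or one of the at most $n+1$ roots of $\det(M(q)-\lambda M(g))$, because the index is locally constant elsewhere.

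Apply the proof of Proposition 2 to $h=q-\alpha g$, using one eigenvector and one projection. If it yields (i), then at most $k+1$ steps of Proposition 1 give a feasible point with $f<\gamma$. If it yields (ii), then

$$v(R_m)-\gamma\ge M(h)\bullet Y\ge-(k-1)h(w)\ge-(k-1)(\bar v-\gamma),$$

that is, $\gamma\le\theta$.

Bisection therefore maintains an interval whose left end is at most $\theta$ and whose right end is at least the value of a known feasible point. Start with $[v(R_m),f(x)]$, which has length at most $k\Delta$ by Theorem 1. After $\lceil\log_2(k/\epsilon)\rceil$ rounds, the known point satisfies $f(\hat x)\le\theta+\epsilon\Delta$. Finally, $\theta\le v(T_m)+(1-\frac1k)\Delta$. □

We next show that neither theorem can be improved by a constant factor.

**Proposition 3** *Let $\epsilon>0$.*

*(a) For all $n\ge k\ge1$, some instance in $\mathbb R^n$ satisfies Assumption 1 with $r=1$, has $\Delta>0$, and has gap at least $(k-1-\epsilon)\Delta$.*

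*(b) For every $r\in(0,1)$, some instance satisfies Assumption 1 with $k=1$, has $\sigma=1$, and has gap at least $(1-\epsilon)(1-r^2)$.*

*Proof* Fix an integer $\ell\ge1$ and $\eta>0$. A sufficiently fine finite net $\{u_i\}$ of the unit sphere of $\mathbb R^\ell$ has the property that $u_i^Ty\le1$ for all $i$ implies $\|y\|^2\le1+\eta$. Let $y$ denote the first $\ell$ coordinates of $x$. Take $f(x)=-\|y\|^2$ and the constraints $u_i^Ty\le b$, where $b>0$. Then $v(T_m)\ge-(1+\eta)b^2$.

(a) Let $\ell=k$ and $b^2=1/k$. The normals have rank $k$, and $\Delta=-v(T_m)>0$. Consider $x=0$ and $X=b^2\operatorname{Diag}(I_k,0)$. Here $\operatorname{trace}(X)=1$, the SOC-RLT constraints read $b^2\le b$, and the RLT constraints read $b^2(1+u_i^Tu_j)\ge0$. So this point is feasible and $v(R_m)\le-1$. Therefore

$$\frac{v(T_m)-v(R_m)}{\Delta}\ge\frac1\Delta-1\ge\frac{k}{1+\eta}-1.$$

Now take $\eta$ small.

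(b) Let $n=\ell+1$ and $b^2=(1-r^2)/\ell$, and add the constraint $x_n\ge r$. No feasible point has norm below $r$, so Assumption 1 holds with $k=1$. Consider $x=re_n$ and $X=\operatorname{Diag}(b^2I_\ell,r^2)$, which has trace $1$ and satisfies $X\succeq xx^T$.

For the net constraints, SOC-RLT reads $b\sqrt{r^2+b^2}\le b$, and RLT reads as in (a). All products involving the added constraint vanish, because $Y\binom{-r}{e_n}=0$. Hence $v(R_m)\le-(1-r^2)$, and the gap is at least $(1-r^2)(1-(1+\eta)/\ell)$. Now take $\ell$ large. □

For a small instance of (a), take $n=k=2$ and a regular hexagon of inradius $1/\sqrt2$. Then $v(T_6)=-2/3$ and $v(R_6)=-1$, so the gap is $\Delta/2$. As the number of sides grows, the ratio of gap to range tends to $1$. Proposition 3 lets $m$ grow, and we do not claim that (1) is sharp for a fixed $m$.

## 5 An extension

We now allow curved constraints. Let $g_1,\dots,g_p$ be concave quadratic or affine functions with Hessians $-2D_i$, where $D_i\succeq0$, and consider

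$$v(T):=\min_x\{f(x):g_i(x)\ge0\ (i=1,\dots,p)\}.\tag{$T$}$$

**Assumption 2** The set $\mathcal F(T)$ is bounded, and some point satisfies $g_i>0$ for all $i$.

In this section $\mathcal F$, $K$ and $\Delta$ refer to $(T)$. The analogue of $(R_m)$ is

$$v(R):=\min_{x,X}\{Q\bullet X+c^Tx:\ X\succeq xx^T,\ \ M(g_i)\bullet Y\ge0\ \forall i,\ \ YK^*\subseteq K\}.\tag{$R$}$$

The last condition says that the linearized product of any two valid linear inequalities holds. For a ball with linear constraints, $(R)$ is $(R_m)$ by Lemma 3. For two ellipsoids, the same argument shows that $(R)$ is the relaxation of [3] with all SOC-RLT constraints.

**Theorem 3** *Suppose Assumption 2 holds and at most $\kappa$ of the $p$ constraints are active at any feasible point. Then*

$$v(T)-v(R)\le\min\{p-1,\ \kappa+1\}\,\Delta.$$

The proof looks for multipliers whose Lagrangian has few negative eigenvalues, in the spirit of Yuan's result for two constraints [23]. The following lemma converts such multipliers into a bound.

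**Lemma 5** *Let $(x,X)\in\mathcal F(R)$ and $\lambda\ge0$. If $Q+\sum_i\lambda_iD_i$ has at most $\nu$ negative eigenvalues, then*

$$Q\bullet X+c^Tx\ge f(x)-\sum_i\lambda_ig_i(x)-\nu\Delta.$$

*Proof* Let $V$ and $W$ be as in (2). For a unit vector $\xi\in\mathbb R^n$, apply Lemma 4 to $u=\binom0\xi$. The vectors $u^+$ and $u^-$ have the same first entry $t\ge0$, and $2t\le\|u^++u^-\|=1$. Writing $Vu^\pm=t\binom1{y^\pm}$ with $y^\pm\in\mathcal F$, we get $W\xi=t(y^+-y^-)$. The midpoint of $y^+$ and $y^-$ is feasible, so

$$\xi^TWQW\xi=2t^2\Big(f(y^+)+f(y^-)-2f\big(\tfrac{y^++y^-}2\big)\Big)\ge-4t^2\Delta\ge-\Delta.$$

Put $D:=\sum_i\lambda_iD_i\succeq0$. All eigenvalues of $W(Q+D)W$ are at least $-\Delta$, and at most $\nu$ are negative. Hence $(Q+D)\bullet W^2\ge-\nu\Delta$.

The constraint $M(g_i)\bullet Y\ge0$ says that $D_i\bullet W^2\le g_i(x)$. Since $Q\bullet X+c^Tx=f(x)+Q\bullet W^2$, the lemma follows. □

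*Proof of Theorem 3* Let $(x,X)\in\mathcal F(R)$, and note that $g_i(x)\ge D_i\bullet W^2\ge0$. By mixing $(x,X)$ with the lift of a strictly feasible point and passing to the limit, we may assume $g_i(x)>0$ for all $i$. Rescale the constraints so that $g_i(x)=1$, and put $\delta:=f(x)-v(T)\in[0,\Delta]$.

We first prove the bound $(p-1)\Delta$. Fix $\alpha>\delta$ and define

$$\phi:=-\tau\ln\sum_i e^{-g_i/\tau},$$

with $\tau>0$ so small that $\alpha\phi(x)=\alpha(1-\tau\ln p)>\delta$. Then $f-\alpha\phi$ is less than $v(T)$ at $x$. Since $\phi\le\min_ig_i$, it is at least $v(T)$ at every feasible point with an active constraint. So its minimum over $\mathcal F$ is attained at an interior point $z$.

Let $\pi_i>0$ be proportional to $e^{-g_i(z)/\tau}$ with $\sum_i\pi_i=1$, and let $d_i:=\nabla g_i(z)-\sum_j\pi_j\nabla g_j(z)$. The second-order condition at $z$ is

$$2\Big(Q+\alpha\sum_i\pi_iD_i\Big)+\frac\alpha\tau\sum_i\pi_id_id_i^T\succeq0.$$

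The last sum has rank at most $p-1$, because $\sum_i\pi_id_i=0$. Lemma 5 with $\lambda=\alpha\pi$ and $\nu=p-1$ gives

$$Q\bullet X+c^Tx\ge f(x)-\alpha-(p-1)\Delta.$$

Letting $\alpha\downarrow\delta$ proves the first bound.

We turn to the bound $(\kappa+1)\Delta$. By compactness, for all small $\epsilon>0$, no feasible point has more than $\kappa$ constraints with $g_i<\epsilon$. For $t>0$ define

$$\psi(t):=\int_t^\infty\frac{\max\{0,\epsilon-s\}^2}{\epsilon s}\,ds.$$

This function is twice continuously differentiable and vanishes for $t\ge\epsilon$. It tends to $+\infty$ as $t\downarrow0$ and satisfies $0\le-t\psi'(t)\le\epsilon$. Let $\Phi:=f+\sum_i\psi(g_i)$ where all $g_i>0$, and $\Phi:=+\infty$ elsewhere.

The function $\Phi$ is lower semicontinuous and bounded below, and its domain is bounded. By Carathéodory's theorem and compactness, its convex envelope at $x$ equals $\sum_j\theta_j\Phi(z_j)$ for some finite convex combination $x=\sum_j\theta_jz_j$ with all $\theta_j>0$ and all $z_j$ strictly feasible. The envelope has a subgradient $\mu$ at the interior point $x$. The corresponding affine minorant of $\Phi$ must agree with $\Phi$ at each $z_j$, so each $z_j$ minimizes $\Phi(y)-\mu^Ty$.

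Put $\lambda_{ij}:=-\psi'(g_i(z_j))\ge0$. The optimality conditions at $z_j$ are

$$\nabla f(z_j)-\mu=\sum_i\lambda_{ij}\nabla g_i(z_j),$$

$$2\Big(Q+\sum_i\lambda_{ij}D_i\Big)+\sum_i\psi''(g_i(z_j))\,\nabla g_i(z_j)\nabla g_i(z_j)^T\succeq0.$$

At most $\kappa$ terms of the last sum are nonzero. So $Q+\sum_i\lambda_{ij}D_i$ has at most $\kappa$ negative eigenvalues. Concavity of the $g_i$ gives

$$\sum_i\lambda_{ij}g_i(x)\le p\epsilon+(\nabla f(z_j)-\mu)^T(x-z_j).$$

Average this over $j$ with weights $\theta_j$. The terms in $\mu$ cancel, and since $f$ is quadratic,

$$\sum_j\theta_j\nabla f(z_j)^T(x-z_j)=-2\sum_j\theta_j(z_j-x)^TQ(z_j-x)=2\Big(f(x)-\sum_j\theta_jf(z_j)\Big)\le2\delta.$$

Hence some $j$ has $\sum_i\lambda_{ij}g_i(x)\le p\epsilon+2\delta$. For this $j$, Lemma 5 gives

$$Q\bullet X+c^Tx\ge v(T)-\delta-p\epsilon-\kappa\Delta.$$

Using $\delta\le\Delta$ and letting $\epsilon\downarrow0$ completes the proof. □

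The constant $\kappa+1$ is within $2$ of the best possible. To see this, take the instance of Proposition 3(a) with $n=k=\kappa\ge2$ and $\eta<1$, so that the ball is never active. Increase the right-hand sides by small generic amounts. Then at most $\kappa$ constraints are active at any point, and the same $(x,X)$ remains feasible. Thus no constant below $\kappa-1$ is valid. We do not know the exact constant.

For the two-trust-region subproblem, Theorem 3 gives $v(T)-v(R)\le\Delta$. This bound carries over to any strengthening of $(R)$, for instance by the constraints in [1,4]. Our final example shows that it is sharp for $(R)$ itself.

Let $x=(y,s)\in\mathbb R^N\times\mathbb R$ and $\eta>0$, and consider

$$g_\pm(x)=1\pm s+\eta(1-s^2)-\|y\|^2,\qquad f(x)=-\|y\|^2-(1+\eta)s^2.$$

Both constraints define ellipsoids. Feasible points satisfy $|s|\le1$ and $\|y\|^2\le(1+\eta)(1-s^2)$, and the points $(0,0)$ and $(0,1)$ are feasible. So $v(T)=-(1+\eta)$ and $\Delta=1+\eta$.

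Take $x=0$ and $X=\operatorname{Diag}\big(I_N/N,\,(1-1/N)^2\big)$. Both linearized constraints hold. The ellipsoid $\{X^{1/2}\xi:\|\xi\|\le1\}$ is feasible, since its points satisfy $\|y\|^2\le1/N\le1-|s|$. Every valid inequality $a^Tx\le b$ therefore has $\|X^{1/2}a\|\le b$. By Cauchy–Schwarz, $bb'+a^TXa'\ge0$ for any two valid inequalities, which is the condition $YK^*\subseteq K$. Hence

$$v(R)\le-1-(1+\eta)(1-1/N)^2,$$

and $(v(T)-v(R))/\Delta\to1$ as $N\to\infty$ and $\eta\to0$. These two ellipsoids are affinely equivalent to a pair of balls, for which a different, exact formulation is known [14]. The example thus reflects a limit of the SOC-RLT relaxation and not the difficulty of the instance.
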